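# Smoothing and the Generalization Gap: Near-tight Round Complexity of Full-batch Convex Training in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Extrapolated SGD lets every worker compute its gradient at its own perturbed copy of the model, in the hope that smoothing repairs the test error of large-batch training. We determine what this can achieve when the losses are convex and Lipschitz and the batch is the whole training set. Consider $n$ examples in dimension $d$, and $K$ workers whose gradients are averaged once per round. In high dimension, matching the $O(1/\sqrt n)$ excess risk of one-pass SGD takes

$$\min\Big\{n^2,\ \frac{n^2}{K}+d^{1/4}\sqrt n\Big\}$$

rounds in the worst case, up to powers of $\log n$. The upper bound holds in every dimension. For $d\ge10n^3$, the lower bound holds against all randomized methods that observe only averaged gradients at bounded points. For $d\ge10n^2$, it holds against extrapolation methods built from momentum, past local gradients, and bounded noise that is isotropic or small. Thus independent noise on $n$ workers closes the gap in rounds at $d\approx n^2$, and its benefit ends at $d\approx n^6$. Shared noise and past local gradients alone leave the complexity at about $n^2$.

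## 1 Introduction

Training with large batches often gives worse test performance than training with small ones (Keskar et al., 2017). One proposed remedy is to smooth the loss by evaluating gradients at perturbed parameters. The perturbation can be noise shared by all workers (Wen et al., 2018), gradient noise (Haruki et al., 2019), or each worker's previous gradient. Lin et al. (2020) propose the last choice, called extrap-SGD, and place all of these in one framework together with independent local noise. Their convergence guarantees concern the training objective and match those of mini-batch SGD, so they do not explain any gain in test error.

Stochastic convex optimization is a setting where the gap itself can be proved. One-pass SGD reaches excess risk $O(1/\sqrt n)$ in $n$ steps, and full-batch gradient descent reaches the same *training* error in $n$ steps. Yet Amir et al. (2021b) show that every full-batch method needs $\Omega(n^2)$ steps to reach that *test* error. Their theorem uses dimension exponential in $n$, and all examples are evaluated at a common point. The cost of smoothing depends on the dimension, and extrapolation gives each worker a different point. This leaves two questions open:

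*Can perturbing the workers close the generalization gap? If so, which perturbations work, with how many workers, and up to what model size?*

We answer them for full-batch training with convex Lipschitz losses, at the statistically optimal accuracy.

- **Upper bound.** Nesterov momentum with weight decay and independent local noise generalizes after $O\big((n^2/K+d^{1/4}\sqrt n)\log n\big)$ rounds.
- **Matching lower bound.** Our main result is that this rate, capped at $n^2$, is optimal up to logarithms. This holds for black-box methods when $d\ge10n^3$, and for extrapolated methods when $d\ge10n^2$. Both classes are defined in Section 3.
- **Separation between perturbations.** For $d\ge10n^2$, extrapolated methods without worker-specific noise need nearly $n^2$ rounds for every $K$.

## 2 Related Work

**Generalization of full-batch methods.** Bassily et al. (2020) show by stability that $O(n^2)$ gradient steps suffice. Amir et al. (2021a) prove a matching lower bound for gradient descent. For that algorithm, Schliserman et al. (2024) and Livni (2024) reduce the required dimension to polynomial and then linear in $n$; see also Burla and Livni (2026). Schliserman et al. (2025) give lower bounds for two sharpness-aware algorithms.

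The closest work is Amir et al. (2021b). It treats all algorithms with $K=1$ in dimension $\mathrm{poly}(2^n,T,1/\epsilon)$. It also allows function values and every accuracy $\epsilon$, which we do not pursue. To our knowledge, the dependence on $K$ and $d$ has not been determined before.

**Randomized smoothing.** The rate $d^{1/4}/T$ for optimization is due to Duchi et al. (2012). Our upper bound combines their smoothing with the stability of regularized minimizers (Bousquet and Elisseeff, 2002) and a standard analysis of stochastic acceleration (e.g. Kulunchakov and Mairal, 2020). Kulkarni et al. (2021) use a similar combination for private learning. Our contribution is to show that it cannot be substantially improved.

**Lower-bound techniques.** Our construction borrows the following ideas:

- Mixing the useful direction with harmful ones in the gradients (Amir et al., 2021b).
- Using exponentially many nearly orthogonal harmful directions (Feldman, 2016).
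- Letting the loss decode the sample from the iterate (Schliserman et al., 2024; Livni, 2024).
- Ordering linear pieces by offsets and hiding them by a random rotation (Nemirovski, 1994; Woodworth and Srebro, 2016; Diakonikolas and Guzmán, 2019).
- Blocking large perturbations by a wall function (Bubeck et al., 2019).

The new difficulty is that decoding must survive perturbed queries up to the scale at which smoothing succeeds. Moreover, the wall must be fixed before the sample is drawn.

## 3 Full-batch Training with Extrapolation

**Problem Setting and Notation.** Let $\mathbb B$ be the unit ball of $\mathbb R^d$. A *problem* consists of a distribution of examples $z$ and losses $f(\cdot;z)$ that are convex and $1$-Lipschitz on $\mathbb R^d$. It comes with a fixed choice of subgradients $\nabla f(x;z)$. Write $F(x)=\mathbb E_zf(x;z)$ and $F^\star=\min_{\mathbb B}F$. The sample $S=(z_1,\dots,z_n)$ is i.i.d., $n\ge3$, and $K$ divides $n$.

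Training has $T\ge1$ rounds. In round $t=0,\dots,T-1$, sets $\mathcal I_t^1,\dots,\mathcal I_t^K$ of size $B=n/K$ partition $[n]$. They may be fixed or reshuffled independently of the data. Worker $k$ evaluates its examples at a point $x_t^k$, and the results are averaged:

$$g_t^k=\frac1B\sum_{i\in\mathcal I_t^k}\nabla f(x_t^k;z_i),\qquad \bar g_t=\frac1K\sum_{k=1}^Kg_t^k .$$

The output $\hat x\in\mathbb B$ is any function of $\bar g_0,\dots,\bar g_{T-1}$ and a random seed. Its *excess risk* is $\mathbb EF(\hat x)-F^\star$.

### 3.1 Two Classes of Methods

A **black-box method** chooses each $x_t^k\in6\mathbb B$ as an arbitrary function of the seed and $\bar g_0,\dots,\bar g_{t-1}$.

An **extrapolated method** uses

$$x_t^k=s_t^k-\hat\gamma_t^k\,g_{t-1}^k+\zeta_t^k,\qquad g_{-1}^k=0. \tag{1}$$

Here $s_t^k\in4\mathbb B\cap\operatorname{span}(\bar g_0,\dots,\bar g_{t-1})$, $\hat\gamma_t^k\in[0,1]$ and $\zeta_t^k$ are functions of the seed and the past averages. Each $\zeta_t^k$ has one of two types:

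- *Small:* any vector of norm at most $1/\sqrt n$.
- *Isotropic:* a radius in $[0,1]$ times a uniform unit vector. The unit vector is drawn freshly in round $t$, after the type, the radius, $s_t^k$ and $\hat\gamma_t^k$ are chosen. Workers may share it.

Form (1) allows adaptive step sizes and momentum. With iterates projected onto $\mathbb B$, it covers extrap-SGD, gradient-noise extrapolation, and shared or independent isotropic noise of radius at most one. Other bounded noise shapes, such as filter-wise scaling, fall in the black-box class.

### 3.2 Independent Local Noise

The following method belongs to both classes.

> **Algorithm 1** (extrapolated SGD with independent noise and weight decay)
>
> **Parameters:** $\lambda=n^{-1/2}$, $\ \theta=\min\{K/n^2,\ 1/(2d^{1/4}\sqrt n)\}$, $\ \gamma=\theta^2/\lambda$, $\ u=\frac{1-\theta}{1+\theta}$.
>
> Set $x_{-1}=x_0=0$. For $t=0,\dots,T-1$:
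>
> 1. Set $x_{t+1/2}=x_t+u(x_t-x_{t-1})$.
> 2. Set $x_t^k=x_{t+1/2}+\zeta_t^k$, with the $\zeta_t^k$ independent and uniform in $\lambda\mathbb B$.
> 3. Set $x_{t+1}=\Pi_{\mathbb B}\big(x_{t+1/2}-\gamma(\bar g_t+\lambda x_{t+1/2})\big)$.
>
> **Output:** $x_T$.

## 4 Theoretical Analysis of the Generalization Gap

Define

$$T^\star=\min\{n^2,\ n^2/K+d^{1/4}\sqrt n\}.$$

### 4.1 Generalization with Independent Noise

**Theorem 4.1 (Upper bound).** On every problem, Algorithm 1 has excess risk at most $6/\sqrt n$ once $T\ge3(n^2/K+d^{1/4}\sqrt n)\ln n$. Projected gradient descent with weight decay $\lambda$ and step sizes $1/(\lambda t)$ achieves the same in $4n^2$ rounds. Hence $O(T^\star\ln n)$ rounds suffice in both classes.

The proof is in Appendix A.

### 4.2 Limits of Extrapolation

**Theorem 4.2 (Lower bound).** There is an absolute constant $C$ with the following property. Let $A\ge1$, and suppose a $T$-round method has excess risk at most $A/\sqrt n$ on every problem in dimension $d$. Assume that either

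1. the method is black-box and $d\ge10n^3$, or
2. the method is extrapolated and $d\ge10n^2$.

Then

$$T\ge\frac{T^\star}{(CA\ln n)^{200}}.$$

In case 2, if also $\zeta_t^1=\dots=\zeta_t^K$ in every round, then $T\ge n^2/(CA\ln n)^{200}$.

The proof is in Appendices B and C. The exponent $200$ is not optimized, and the result should be read asymptotically. Up to logarithms, the two theorems give the following round counts. The lower bounds in the first column are for extrapolated methods.

| | $d=10n^2$ | $d=10n^3$ | $d=n^4$ | $d\ge n^6$ |
|---|---|---|---|---|
| $K=1$ | $n^2$ | $n^2$ | $n^2$ | $n^2$ |
| $K=\sqrt n$ | $n^{3/2}$ | $n^{3/2}$ | $n^{3/2}$ | $n^2$ |
| $K=n$ | $n$ | $n^{5/4}$ | $n^{3/2}$ | $n^2$ |

**Remark 4.3 (Workers matter at a fixed batch size).** The global batch is $n$ throughout the table. Splitting it among more workers still gives a linear speedup, until $K\approx n^{3/2}d^{-1/4}$. Lin et al. (2020) observe a trend in the same direction for neural networks: at a fixed global batch, extrapolation helps more with more workers.

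**Remark 4.4 (The choice of perturbation matters).** At $d=10n^2$ and $K=n$, independent noise matches the step count of one-pass SGD up to a logarithm, although each round still costs $n$ gradients. In the same setting, extrap-SGD, gradient noise and shared noise need about $n^2$ rounds. Plain gradient descent reaches training error $O(1/\sqrt n)$ in $n$ rounds, so the extra rounds are a cost of generalization.

**Idea of the lower bound.** The population risk decreases along a hidden direction $p$. Informative gradients have the form $-\eta p+q_j$ for $j=1,\dots,M$. Each $q_j$ has a component that raises the loss on unseen examples only. Its size is chosen so that the harm cancels the gain for every combination of these gradients.

To know which examples are unseen, the loss reads the sample from the query. Stability of regularized minimizers limits how firmly this can be done, and our decoding margin is about $n^{-3/2}$. Decoding stays correct while some $q_j$ is undiscovered.

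We can take $M\approx n^2$, and each worker discovers at most one index per round. This gives $n^2/K$. Alternatively, offsets force all workers to discover the same index. These offsets fit within the decoding margin as long as $M\lesssim d^{1/4}\sqrt n$, which gives the second term.

## 5 Conclusion

For full-batch training with convex Lipschitz losses in high dimension, we determined up to logarithms how many rounds are needed to generalize. Independent isotropic noise with momentum is optimal whenever any method in our two classes improves polynomially on $n^2$.

We leave open the complexity for $d\ll n^2$, for black-box methods with $n^2\lesssim d\ll n^3$, and for batches smaller than the training set. The results are worst-case statements and make no claim about particular neural networks.

## Appendix A. Proof of the Upper Bound

For $s\in\{0,\lambda\}$, let $f_s(x;z)=\mathbb Ef(x+\zeta;z)$ with $\zeta$ uniform in $s\mathbb B$. Then $f_s$ is convex and $1$-Lipschitz, and $f\le f_s\le f+s$. For $s>0$, its gradient is $\mathbb E\nabla f(x+\zeta;z)$ and is $(\sqrt d/s)$-Lipschitz (Duchi et al., 2012). Let $x^\star$ minimize over $\mathbb B$ the function

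$$\Psi(x)=\frac1n\sum_if_s(x;z_i)+\frac\lambda2\|x\|^2 .$$

**Lemma A.1.** We have $\mathbb EF(x^\star)-F^\star\le3.5/\sqrt n$.

*Proof.* Replace one example, giving $\Psi'$ with minimizer $x'$. Strong convexity gives

$$\lambda\|x^\star-x'\|^2\le(\Psi-\Psi')(x')-(\Psi-\Psi')(x^\star)\le\tfrac2n\|x^\star-x'\|.$$

By exchangeability, the population and empirical values of $f_s$ at $x^\star$ therefore differ by at most $2/(\lambda n)$ in expectation. Comparing $x^\star$ with a minimizer of $F$ gives $\mathbb EF(x^\star)\le F^\star+s+\lambda/2+2/(\lambda n)$. ∎

**Lemma A.2.** For $s=\lambda$ and every sample, Algorithm 1 satisfies

$$\mathbb E\Psi(x_T)-\Psi(x^\star)\le e^{-\theta T}+\frac{\theta}{\lambda K}.$$

*Proof.* The function $\Psi$ is $2\sqrt{dn}$-smooth, and $2\sqrt{dn}\le1/(2\gamma)$. Put $y=x_{t+1/2}$ and $e=\bar g_t+\lambda y-\nabla\Psi(y)$. Given the past, $e$ has mean zero, and $\mathbb E\|e\|^2\le1/K$ by independence across workers.

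For $x\in\mathbb B$, smoothness, strong convexity and the projection inequality give

$$\Psi(x_{t+1})\le\Psi(x)+\frac{1-\theta^2}{2\gamma}\|x-y\|^2-\frac{\|x-x_{t+1}\|^2}{2\gamma}-\frac{\|x_{t+1}-y\|^2}{4\gamma}-\langle e,x_{t+1}-x\rangle .$$

The last two terms sum to at most $\gamma\|e\|^2-\langle e,y-x\rangle$.

Take $x=(1-\theta)x_t+\theta x^\star$ and define $\bar y_t=x_{t-1}+(x_t-x_{t-1})/\theta$. Then

$$x-x_{t+1}=\theta(x^\star-\bar y_{t+1}),\qquad x-y=\theta\Big(x^\star-\frac{\theta x_t+\bar y_t}{1+\theta}\Big).$$

Since $\theta^2/\gamma=\lambda$, convexity of the squared norm gives

$$\frac{1-\theta^2}{2\gamma}\|x-y\|^2\le\frac{\lambda(1-\theta)}2\big(\theta\|x^\star-x_t\|^2+\|x^\star-\bar y_t\|^2\big).$$

Strong convexity gives

$$\Psi(x)\le(1-\theta)\Psi(x_t)+\theta\Psi(x^\star)-\frac\lambda2\theta(1-\theta)\|x^\star-x_t\|^2.$$

Hence $\mathcal E_t=\mathbb E[\Psi(x_t)-\Psi(x^\star)+\frac\lambda2\|\bar y_t-x^\star\|^2]$ satisfies $\mathcal E_{t+1}\le(1-\theta)\mathcal E_t+\gamma/K$. Since $\mathcal E_0\le1$, the claim follows. ∎

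### A.1 Main proof of Theorem 4.1

The assumption on $T$ gives $\theta T\ge1.5\ln n$, so Lemma A.2 bounds the suboptimality by $2n^{-3/2}$. Thus $\mathbb E\|x_T-x^\star\|^2\le4/n$. Lemma A.1 and the Lipschitz property of $F$ complete the first claim.

For the second claim take $s=0$. On a $\lambda$-strongly convex function with subgradient norms at most $2$, projected subgradient descent with steps $1/(\lambda t)$ satisfies $\|x_T-x^\star\|^2\le16/(\lambda^2T)$ (Rakhlin et al., 2012, Lemma 1). This equals $4/n$ at $T=4n^2$. ∎

## Appendix B. The Hard Instance

### B.1 Parameters

Let $C_0$ be a sufficiently large absolute constant, and set

$$Q=\lceil C_0A\ln n\rceil,\quad \eta=\frac Q{\sqrt n},\quad \iota=10\sqrt{\ln n},\quad N=4n^2,\quad \mu=\frac1{Q^2n^{3/2}}.$$

We may assume $n\ge Q^{100}$, since otherwise $T\ge1\ge n^2Q^{-200}$.

Suppose for contradiction that $T\le Q^{-30}T^\star$. Let $M_1$ and $M_2$ be the largest even integers not exceeding $Q^{-20}n^2$ and $Q^{-20}\min\{n^2,d^{1/4}\sqrt n\}$, respectively. Then $KT\le M_1$ or $2T\le M_2$. We use a row of the following table that applies.

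| Regime | Condition | $M$ | $L$ | $D$ | $\Gamma$ |
|---|---|---|---|---|---|
| I | $KT\le M_1$ | $M_1$ | $Q^3$ | $n^2$ | $0$ |
| II | $2T\le M_2$, case 2 | $M_2$ | $Q^3$ | $d$ | $3\rho$ |
| III | $2T\le M_2$, case 1 | $M_2$ | $nQ^3$ | $d$ | $3\rho$ |

Here $\rho=Q^4/\sqrt{nD}$. For the last claim of Theorem 4.2, we suppose instead that $T\le M_1$ and use the parameters of Regime I.

Set $c=\eta^2\sqrt M\le Q^{-8}$. Substitution gives $\rho\le Q^4n^{-3/2}$, $\ c\rho\le Q^{-4}n^{-3/2}$ and $c^2M\Gamma\le3Q^{-32}n^{-3/2}$. In all regimes,

$$14c\rho+4c^2M\Gamma<\mu,\qquad \rho+M\Gamma\le\frac1{\sqrt n},\qquad \sqrt{\frac LD}\le\frac{Q^{3/2}}n,\qquad \frac c{\sqrt L}\ge\sqrt{\frac QD}. \tag{2}$$

### B.2 The loss

We name the following orthonormal vectors of $\mathbb R^d$:

- two vectors $p$ and $h$;
- a vector $e_z$ for each $z\in[N]$;
- for each $j\in[M]$, a vector $o_j$ and a basis of an $L$-dimensional block $E_j$.

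There are at most $\min\{n^3,0.45d\}$ named vectors. Let $E=\bigoplus_jE_j$, and let $\Sigma_j\subset E_j$ be the set of unit vectors with all coordinates $\pm L^{-1/2}$. We write $P_Y$ for the orthogonal projection onto a subspace $Y$.

A *label* is a set $\omega\subset[N]$ of size $n$. Draw $\sigma_{j,\omega}\in\Sigma_j$ uniformly and independently for all $j$ and $\omega$. Put

$$m_\omega=\frac1n\sum_{z\in\omega}e_z,\qquad q_{j,\omega}=o_j+c\,\sigma_{j,\omega},\qquad w_\omega=-\frac1{\sqrt M}\sum_{j=1}^M\sigma_{j,\omega}.$$

**The wall.** In Regimes I and II, let $Z$ be a subspace of dimension $\lceil d/2\rceil+1$ orthogonal to all named vectors. Set $W(y)=\|P_Zy\|$, with subgradient $0$ where $P_Zy=0$.

In Regime III, set $Z=\{0\}$ and define

$$\hat h_\omega=h+\frac p{60}+\frac{m_\omega}{60\eta},\qquad \hat p_{i,\omega}=p-\frac1{\eta i}\sum_{j\le i}q_{j,\omega}.$$

Let $\mathcal N$ consist of all $\chi\in\mathbb B$ such that

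$$\langle\chi,p+h\rangle\le4\eta,\qquad\langle\chi,\hat h_\omega\rangle\le\eta,\qquad\langle\chi,\hat p_{i,\omega}\rangle\le\eta$$

for every label $\omega$ and every $M/2\le i\le M$. Set $W(y)=\max_{\chi\in\mathcal N}\langle\chi,y\rangle$, with the maximizer of least norm as its subgradient.

In every regime, $W$ is convex, nonnegative and $1$-Lipschitz. Also $W(y^\star)\le3\eta$ at $y^\star=(p+h)/\sqrt2$.

**The pieces.** Define the *gate* $G(y)=60\eta(\frac12-\langle h,y\rangle)+W(y)$. An example $z\in[N]$ has the following pieces.

| Piece | Value at $y$ | Range |
|---|---|---|
| base | $G(y)+W(y)$ | |
| guard $(j,\sigma)$ | $G(y)+\langle o_j+c\sigma-\eta p,y\rangle-7\eta$ | $j\in[M]$, $\sigma\in\Sigma_j$ |
| main $(j,\omega)$ | $\langle m_\omega+q_{j,\omega},y\rangle-j\Gamma$ | $j\in[M]$, all labels |
| penalty $\omega$ | $\langle w_\omega,y\rangle-\eta/8$ | labels with $z\notin\omega$ |

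Let

$$\phi(y;z)=-\langle\eta p+e_z,y\rangle+\max\{\text{pieces of }z\text{ at }y\}.$$

This function is convex and $4$-Lipschitz. Its subgradient is taken from the first maximal piece in a fixed order.

The problem is $f(x;z)=\frac14\phi(U^\top x;z)$, with $z$ uniform on $[N]$ and $U$ a Haar-random orthogonal matrix. It is independent of the sample.

With probability at least $7/8$, the sample has distinct entries. We fix such a sample and regard $S$ as a label. Define

$$v_0=-\eta p-60\eta h-m_S,\qquad v_j=-\eta p+q_{j,S},\qquad V=\operatorname{span}(v_0,\dots,v_M).$$

The *ideal* pieces are the base, the guards $(j,\sigma_{j,S})$ and the mains $(j,S)$. After adding the common term $-\langle\eta p+m_S,y\rangle$, their values are

$$30\eta+\langle v_0,y\rangle+2W(y),\qquad 23\eta+\langle v_0+v_j,y\rangle+W(y),\qquad \langle v_j,y\rangle-j\Gamma. \tag{3}$$

### B.3 Deterministic lemmas

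**Lemma B.1 (Harm cancels gain).** The vector $r=w_S-\eta p+\frac\eta{60}h$ is orthogonal to $V\oplus Z$. If $y\in\mathbb B$ and $|\langle r,y\rangle|\le\eta/20$, then

$$\mathbb E_z\phi(y;z)-\mathbb E_z\phi(y^\star;z)\ge\eta/2.$$

*Proof.* We have $\langle r,v_0\rangle=\eta^2-\eta^2=0$ and $\langle r,v_j\rangle=\eta^2-c/\sqrt M=0$.

All pieces are nonpositive at $y^\star$, so $\mathbb E_z\phi(y^\star;z)\le-\eta/\sqrt2$.

For $z\notin S$, the maximum at $y$ is at least $\langle w_S,y\rangle-\eta/8$. For $z\in S$, the base gives the same bound minus $2$. Therefore

$$\mathbb E_z\phi(y;z)\ge\langle r,y\rangle-\frac\eta{60}-\frac\eta8-\frac1{\sqrt N}-\frac{2n}N\ge-\frac\eta5 .\qquad∎$$

For $y\in6\mathbb B$, put $H=\eta+W(y)$ and $\nu=2\iota H/\sqrt D$. Call $y$ *open* if $G(y)<15\eta$. Call an index $j$ *quiet* at $y$ if $|\langle q_{j,S},y\rangle|\le2\nu$.

**Lemma B.2 (Guards and gate).** Let $y\in6\mathbb B$.

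(a) If guard $(j,\sigma)$ is at least the base, then $\langle o_j+c\sigma,y\rangle\ge H$. In particular, the ideal guard of a quiet index is strictly below the base.

(b) If $y$ is not open, every main $(j,\omega)$ is strictly below guard $(j,\sigma_{j,\omega})$.

(c) If $y$ is open, then $\langle h,y\rangle>1/4$ and $Q^2\nu\le\rho$.

*Proof.* Part (a) follows from $|\langle p,y\rangle|\le6$ and $2\nu<H$.

In (b), the guard exceeds the main by at least $15\eta-6\eta-7\eta-6/\sqrt n>0$.

In (c), $G(y)<15\eta$ gives $\langle h,y\rangle>1/4$ and $W(y)<345\eta$. Hence $Q^2\nu\le692\,\iota Q^3/\sqrt{nD}\le\rho$. ∎

Call $y\in6\mathbb B$ *regular* if it can be written as $y=P_Vy+\delta+\xi$, where $\delta$ is a combination of $\{e_z:z\in S\}$ with coefficients at least $-1/n$, and the following hold:

- **(R1)** $|\langle e,\xi\rangle|\le\nu$ for every named vector $e$.
- **(R2)** $|\langle\sigma_{j,\omega},\xi\rangle|\le Q^2\nu\max\{1,|\omega\setminus S|\}$ for all $j$ and $\omega$.
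- **(R3)** $\langle w_\omega,y\rangle\le\eta/16$ for all $\omega\ne S$.
- **(R4)** Some index $J$ is quiet at $y$.

**Lemma B.3 (Correct decoding).** If $y$ is regular and $z\in S$, then every maximal piece of $z$ at $y$ is ideal.

*Proof.* Write $P_Vy=\sum_{j=0}^Ma_jv_j$.

*Guards.* Suppose guard $(j,\sigma)$ is maximal. By (R1) and (2),

$$|\langle o_j+c\sigma,\xi\rangle|\le\nu(1+\sqrt L)\le H/4.$$

Lemma B.2(a) then gives $a_j(1+c^2\langle\sigma,\sigma_{j,S}\rangle)\ge3H/4$, so $a_j\ge H/2$.

We have $P_{E_j}y=ca_j\sigma_{j,S}+P_{E_j}\xi$, and

$$\frac{ca_j}{\sqrt L}\ge\frac H2\sqrt{\frac QD}>\nu.$$

Thus every coordinate of $P_{E_j}y$ has the sign of the corresponding coordinate of $\sigma_{j,S}$. Maximality forces $\sigma=\sigma_{j,S}$.

*Penalties.* Since $z\in S$, the penalty $S$ is not a piece of $z$. By (R3), all other penalties are at most $-\eta/16$. If $y$ is not open, the base is at least $15\eta$. If $y$ is open, main $(J,S)$ is at least $-6/\sqrt n-\rho-M\Gamma>-\eta/16$. So no penalty is maximal.

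*Mains.* Suppose main $(j,\omega)$ is maximal and $\ell=|\omega\setminus S|\ge1$. By Lemma B.2, $y$ is open, and

$$-60\eta a_0=\langle h,P_Vy\rangle\ge\tfrac14-\rho\ge\tfrac15.$$

The $e_{z'}$-coordinate of $P_Vy$ is $-a_0/n\ge1/(300Q\sqrt n)$ for $z'\in S$, and zero otherwise. Therefore

$$\langle m_S-m_\omega,y\rangle\ge\frac\ell n\Big(\frac1{300Q\sqrt n}-\frac1n-2\rho\Big)\ge\ell\mu. \tag{4}$$

Comparison with main $(J,S)$ now gives $\langle q_{j,\omega},y\rangle\ge-\rho-M\Gamma$.

Let $\kappa=\langle\sigma_{j,\omega},\sigma_{j,S}\rangle\in[-1,1]$. By (R1) and (R2), $\langle q_{j,\omega},y\rangle$ is within $2\ell\rho$ of $a_j(1+c^2\kappa)$. Hence $a_j\ge-2(3\ell\rho+M\Gamma)$. Using (2),

$$\langle q_{j,\omega}-q_{j,S},y\rangle\le-c^2a_j(1-\kappa)+2c\ell\rho\le\ell(14c\rho+4c^2M\Gamma)<\ell\mu .$$

With (4), this shows that main $(j,S)$ is strictly larger than main $(j,\omega)$, a contradiction. ∎

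## Appendix C. Proof of the Lower Bound

We use two concentration facts. There are at most $KT\le n^3$ queries, so each union bound below fails with probability $O(1/n)$.

**Fact 1 (Rotation).** Let $Y$ be a subspace with $\dim Y^\perp\ge d/4$. Let $x$ be a function of $U|_Y$ and of randomness independent of $U$, and put $\xi=P_{Y^\perp}U^\top x$. For every fixed vector $e$ and every $\ell\ge1$,

$$\Pr\Big[\,|\langle e,\xi\rangle|>\frac{\ell\iota\|e\|\|\xi\|}{\sqrt d}\,\Big]\le2n^{-12\ell^2}.$$

Indeed, given $U|_Y$ and $x$, the vector $\xi$ has fixed norm and uniform direction in $Y^\perp$. A uniform unit vector in $\mathbb R^m$ has first coordinate above $\epsilon$ with probability at most $e^{-m\epsilon^2/2}$ (Ball, 1997, Lemma 2.2). We always apply this fact conditionally on all the signs $\sigma_{j,\omega}$.

**Fact 2 (Signs).** Let $y$ be independent of $\{\sigma_{j,\omega}:\omega\ne S\}$. With probability at least $1-n^{-n}$, for all $\omega\ne S$ and $i\le M$,

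$$\Big|\sum_{j\le i}\langle\sigma_{j,\omega},y\rangle\Big|\le3\sqrt{\frac{n\ln n}L}\,\|P_Ey\|.$$

This is Hoeffding's inequality with a union bound over $i$ and at most $n^{3n}$ labels.

Fact 2 will give (R3) as follows. Suppose $y=P_Vy+\delta+\xi\in6\mathbb B$ and all named coordinates of $\xi$ are at most $\iota/n$ in absolute value. Then $\|P_Ey\|\le6c+\iota\sqrt{ML}/n$. On the event of Fact 2,

$$\langle w_\omega,y\rangle\le3\sqrt{n\ln n}\Big(\frac{6\eta^2}{\sqrt L}+\frac\iota n\Big)\le21\sqrt{\frac{Q\ln n}n}\le\frac\eta{16}\qquad(\omega\ne S). \tag{5}$$

### C.1 Regimes I and II

The *ideal run* is the run of the method on $S$ when only ideal pieces enter the maximum. We write a black-box query in form (1) with $s_t^k=0$, $\hat\gamma_t^k=0$ and $\zeta_t^k=x_t^k$.

**Lemma C.1.** The output of the ideal run is a function of the seed, the signs $\sigma_{\cdot,S}$ and $U|_{V\oplus Z}$. With probability $1-O(1/n)$, the true run equals the ideal run.

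*Proof.* **Step 1: what the method knows.** Let $m_t^k$ be the mean of $e_{z_i}$ over $i\in\mathcal I_t^k$. In the ideal run,

$$g_t^k=\tfrac14U(\psi_t^k+m_S-m_t^k),$$

where $\psi_t^k\in V\oplus Z$ is the gradient of the selected expression in (3). The terms $m_S-m_t^k$ are orthogonal to $V\oplus Z$ and cancel in $\bar g_t$.

A rotated query $y=U^\top x_t^k$ therefore has the form

$$y=(\text{a vector in }V\oplus Z)+\delta+U^\top\zeta_t^k,\qquad \delta=\tfrac14\hat\gamma_t^k(m_{t-1}^k-m_S), \tag{6}$$

with $\delta=0$ at $t=0$. This $\delta$ has the form required for regularity.

By (3), $\psi_t^k$ depends on $y$ only through $P_{V\oplus Z}y$, to which $\delta$ does not contribute. By induction, all $\psi_t^k$, $\bar g_t$ and $\zeta_t^k$ are functions of the seed, $\sigma_{\cdot,S}$ and $U|_{V\oplus Z}$. This proves the first claim.

Define the *run without $j$* by also deleting the two ideal pieces with index $j$. The same statements hold for it, with $V$ replaced by $V_{-j}=\operatorname{span}(v_i:i\ne j)$.

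**Step 2: size of the perturbations.** We claim that, with probability $1-O(1/n)$, every query in these $M+1$ runs satisfies

$$\iota\|\zeta_t^k\|/\sqrt d\le\min\{\nu,\ \iota/n\}. \tag{7}$$

For black-box queries, this follows from $\|\zeta_t^k\|\le6$, $d\ge10n^3$ and $D=n^2$. For small perturbations, it follows from $n^2\le D\le d$.

For isotropic perturbations, write $y=y_0+R\vartheta$, where $\vartheta$ is a uniform unit vector independent of $(y_0,R)$. Let $Z'\subset Z$ have dimension $\lceil d/2\rceil$ and be orthogonal to $P_Zy_0$. Then $W(y)\ge R\|P_{Z'}\vartheta\|$. The projection of a uniform unit vector onto a subspace of this dimension has norm below $1/2$ with probability at most $e^{-d/21}$ (Dasgupta and Gupta, 2003, Lemma 2.2). Outside that event, $R\le\min\{1,2W(y)\}$, which gives (7).

**Step 3: unused indices are quiet.** The vector $q_{j,S}$ is orthogonal to $V_{-j}\oplus Z$ and to $\delta$. Thus, in the run without $j$,

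$$\langle q_{j,S},y\rangle=\langle q_{j,S},U^\top\zeta_t^k\rangle. \tag{8}$$

By Fact 1 and (7), with probability $1-O(1/n)$ every $j$ is quiet at every query of the run without $j$.

Call $j$ *unused* in round $t$ if no worker selected a piece with index $j$ in an earlier round of the ideal run. In that case, the round-$t$ queries of the ideal run equal those of the run without $j$. So every unused index is quiet at all queries of that round, and it satisfies (8).

**Step 4: an unused index remains.** By Lemma B.2, an unused index can be selected only through its main piece, and only at an open point.

In Regime I, each worker selects at most one index per round. By (8), workers with the same $\zeta_t^k$ rank the unused mains identically. Thus at most $K$ new indices are used per round, and at most one if the perturbation is shared.

In Regime II, quiet indices satisfy $|\langle q_{j,S},y\rangle|\le\rho$ at open points. Since $\Gamma=3\rho$, the only unused index that can be selected is the smallest. Thus at most one new index is used per round.

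By the choice of $M$, an unused index exists in every round. This gives (R4).

**Step 5: regularity.** By (6), we can take

$$\xi=P_Zy+P_{(V\oplus Z)^\perp}U^\top\zeta_t^k.$$

Fact 1 and (7) bound all its named coordinates by $\min\{\nu,\iota/n\}$. This gives (R1). It also gives (R2), because $\sqrt L\le Q^2$. The ideal run does not use the signs of labels $\omega\ne S$, so (5) gives (R3).

All queries of the ideal run are therefore regular. By Lemma B.3, the true loss returns the same gradients at them. The two runs agree by induction on $t$. ∎

### C.2 Regime III

We must now also show that the wall reveals nothing new. In this regime $d\ge10n^3$, and

$$n\le M\le Q^{-20}\sqrt d .$$

For round $t$, put $\tau=M/2+t\le M-1$ and $V_\tau=\operatorname{span}(v_0,\dots,v_\tau)$. Define

$$\mathcal N_\tau=\big\{\chi\in\mathbb B:\ \langle\chi,\hat h_S\rangle\le\eta,\ \ \langle\chi,\hat p_{i,S}\rangle\le\eta\ \text{ for }M/2\le i\le\tau\big\}\supset\mathcal N .$$

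All its constraint vectors lie in $V_\tau$, because $\hat h_S=-v_0/(60\eta)$ and $\hat p_{i,S}=-\frac1{\eta i}\sum_{j=1}^iv_j$. Let $W_\tau$ be the support function of $\mathcal N_\tau$, again with the least-norm maximizer as its subgradient.

In round $t$, the *ideal run* uses $W_\tau$ in place of $W$. It uses only the base and the ideal pieces with $j\le\tau+1$.

**Lemma C.2.** The statement of Lemma C.1 also holds in Regime III.

*Proof.* **Step 1: what the method knows.** Let $x$ be a round-$t$ query of the ideal run, and put $y=U^\top x$ and $y^\perp=P_{V_\tau^\perp}y$. The least-norm maximizer over $\mathcal N_\tau$ has the form $\chi=\chi_0+\chi'$, where $\chi_0\in V_\tau$ and $\chi'$ is a nonnegative multiple of $y^\perp$. Both $\chi_0$ and $\|\chi'\|$ are determined by $P_{V_\tau}y$ and $\|y^\perp\|$.

Since $Uy^\perp=x-UP_{V_\tau}y$, the vector $U\chi$ is determined by $x$ and $U|_{V_\tau}$. By (3) and induction, round-$t$ queries depend on $U$ only through $U|_{V_\tau}$. Their replies depend on it only through $U|_{V_{\tau+1}}$. No sign with $\omega\ne S$ is used. This proves the first claim.

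All unit vectors orthogonal to $V_\tau$ lie in $\mathcal N_\tau$, so

$$W_\tau(y)\ge\|y^\perp\|. \tag{9}$$

**Step 2: $\chi$ belongs to $\mathcal N$.** Put $\nu_1=\iota/\sqrt d\le\iota n^{-3/2}$. By Fact 1, we may assume $|\langle e,\chi'\rangle|\le\nu_1\|e\|$ for all named vectors $e$ and for the $O(M)$ further vectors used below.

Write $\chi_0=\sum_{j=0}^\tau b_jv_j$, and put

$$\beta=\langle\chi_0,h\rangle,\qquad \alpha=\langle\chi_0,p\rangle=\frac\beta{60}-\eta\sum_{j=1}^\tau b_j,\qquad \varphi=\frac1{3600Q^2},\qquad \Delta=\frac1{4\eta M}.$$

The bounds on $M$ give $4\nu_1/\eta\le\Delta\le\eta/2$. The constraints for $\hat h_S$ and $\hat p_{\tau,S}$ read

$$(1+\varphi)\beta+\frac\alpha{60}\le\eta,\qquad \alpha+\frac{(1+c^2)(\alpha-\beta/60)}{\eta^2\tau}\le\eta. \tag{10}$$

If $\alpha\ge\eta/2$, the first inequality gives $\beta\le\eta$, and the second then gives $\alpha\le\eta-\Delta$. So in all cases

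$$\alpha\le\eta-\Delta. \tag{11}$$

We check the remaining constraints of $\mathcal N$ in turn.

*(i) The vector $p+h$.* If $\beta>0$, then $\beta\le\eta-\alpha/60$ by (10). With (11), this gives $\alpha+\beta\le2\eta$ for either sign of $\beta$. Hence $\langle\chi,p+h\rangle\le2\eta+2\nu_1\le4\eta$.

*(ii) The vectors $\hat h_\omega$.* Let $\ell=|\omega\setminus S|$. The $e_z$-coordinate of $\chi_0$ is $\beta/(60\eta n)$ for $z\in S$, and zero otherwise. If $\beta\ge\eta/2$, then

$$\langle\chi,m_\omega-m_S\rangle\le\frac\ell n\Big(2\nu_1-\frac1{120n}\Big)\le0,$$

so the constraint follows from the one for $S$. If $\beta<\eta/2$, then

$$\langle\chi,\hat h_\omega\rangle\le\beta\Big(1+\varphi\Big(1-\frac\ell n\Big)\Big)+\frac\alpha{60}+\frac{\nu_1}\eta\le\eta .$$

Here we used that the coordinates of $\hat h_\omega$ have absolute sum at most $1/\eta$.

*(iii) The vectors $\hat p_{i,S}$ with $i>\tau$.* We have

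$$\hat p_{i,S}=\frac\tau i\,\hat p_{\tau,S}+\Big(1-\frac\tau i\Big)\Big[p-\frac1{\eta(i-\tau)}\sum_{\tau<j\le i}q_{j,S}\Big].$$

The bracket has norm at most $2/\eta$, and its inner product with $\chi_0$ is $\alpha$. Its inner product with $\chi$ is therefore at most $\alpha+2\nu_1/\eta\le\eta$. So $\langle\chi,\hat p_{i,S}\rangle\le\eta$.

*(iv) The vectors $\hat p_{i,\omega}$ with $\omega\ne S$ and $M/2\le i\le M$.* Put $\tilde p_i=p-\frac1{\eta i}\sum_{j\le i}o_j$. Then

$$(1+c^2)\tilde p_i=\hat p_{i,S}+c^2p+\frac c{\eta i}\sum_{j\le i}(\sigma_{j,S}-c\,o_j).$$

The last term is orthogonal to $V$ and has norm at most $2\eta$. By (11), $\langle\chi,p\rangle\le\eta-\Delta/2$. Also $c^2\Delta=\eta^3/4$. Using $\chi\in\mathcal N_\tau$ and (iii), we obtain

$$\langle\chi,\tilde p_i\rangle\le\eta-\frac{\eta^3/8-2\eta\nu_1}{1+c^2}\le\eta-\frac{\eta^3}{10}.$$

Next, $\|P_E\chi\|\le c+\nu_1\sqrt{ML}$ and $c/(\eta i)\le2\eta/\sqrt M$. Apply Fact 2 to $\chi$, with $L=nQ^3$:

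$$|\langle\chi,\hat p_{i,\omega}-\tilde p_i\rangle|\le6\eta\sqrt{n\ln n}\Big(\frac{\eta^2}{\sqrt L}+\nu_1\Big)\le6\eta^3\sqrt{\ln n}\Big(\frac1{Q^{3/2}}+\frac\iota{Q^2}\Big)\le\frac{\eta^3}{10}.$$

Hence $\langle\chi,\hat p_{i,\omega}\rangle\le\eta$.

This proves $\chi\in\mathcal N$. Since $\mathcal N\subset\mathcal N_\tau$, we get $W(y)=W_\tau(y)$, and $\chi$ is also the least-norm maximizer over $\mathcal N$. The true and ideal walls thus have the same value and subgradient at $y$.

**Step 3: regularity.** Take $\delta=0$ and $\xi=P_{V^\perp}y$. By (9),

$$\|\xi\|\le\|y^\perp\|\le\min\{6,W(y)\}.$$

Recall that $D=d$. Fact 1 with $Y=V$ gives (R1), and also the hypothesis of (5). Hence (R3) holds.

For (R2), at most $(nN)^\ell\le n^{4\ell}$ labels have $|\omega\setminus S|=\ell$. Apply Fact 1 with parameter $\max\{1,\ell\}$. Summing over labels, indices and queries gives failure probability $O(n^{-3})$.

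Fact 1 with $Y=V_\tau$ shows that every $j>\tau$ is quiet. This gives (R4).

By Lemma B.3, all maximal pieces are ideal. By Lemma B.2, no guard with $j>\tau$ is maximal, and a main can be maximal only at an open point. At such a point, main $(\tau+1,S)$ exceeds every later ideal main by at least $\Gamma-2\rho>0$. So the true loss selects the same piece as the ideal run. The two runs agree by induction on $t$. ∎

### C.3 Main proof of Theorem 4.2

Let $\hat x$ be the output of the ideal run. It depends on $U$ only through $U|_{V\oplus Z}$. The vector $r$ of Lemma B.1 is orthogonal to $V\oplus Z$ and has norm at most $2$. By Fact 1, with probability $1-O(1/n)$,

$$|\langle r,U^\top\hat x\rangle|\le2\iota/\sqrt d\le\eta/20.$$

Combine this with Lemmas C.1 and C.2 and the event that the sample has distinct entries. By Lemma B.1, the output of the true run satisfies $F(\hat x)-F^\star\ge\eta/8$ with probability at least $3/4$.

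Since $F(\hat x)\ge F^\star$ always, the excess risk averaged over $U$ and the signs is at least

$$\frac{3Q}{32\sqrt n}>\frac A{\sqrt n}.$$

Some fixed choice of $U$ and the signs therefore gives a problem with excess risk above $A/\sqrt n$. This contradicts the assumption on the method.

Hence $T>Q^{-30}T^\star$ when $n\ge Q^{100}$, and $T>M_1$ if, in case 2, the perturbations are shared. Together with the trivial case $n<Q^{100}$ and $Q\le2C_0A\ln n$, this proves the theorem. ∎
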